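# A sharp limit on dimension for joint Gaussian estimation of fractional time series models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $r$ fractional time series of length $n$, each with its own memory parameter and $p$ short-memory parameters. The innovations are Gaussian, with unknown covariance matrix. The joint conditional-sum-of-squares estimate minimizes the determinant of the residual covariance matrix over a compact set, in which the interval for the memory parameters may have any length. For smooth, identified short-memory models and innovation covariance matrices of bounded condition number, we show that the threshold for consistency is $r/n=1/(p+2)$. If $\limsup r/n$ is smaller, the squared error averaged over the series is $O_p(n^{-1}\log^2n)$. If $r/n$ has a larger limit below 1, we construct a model of this kind in which the determinant can be made zero, with probability tending to one, and the average squared error of every minimizer stays away from zero. Fitting the series separately remains consistent in that model.

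## 1. Introduction

Related time series are modeled jointly so that correlation between their innovations can be used to sharpen the estimates. It is then natural to ask how many series a joint fit can accommodate. We study this question for the fractional model

$$x_{it}=\Delta^{-\delta_{0i}}\{u_{it}1(t>0)\},\qquad u_{it}=\theta(L;\varphi_{0i})\varepsilon_{it},\qquad i=1,\dots,r,\quad t=0,\pm1,\dots,\tag{1.1}$$

where $L$ is the lag operator, $\Delta=1-L$, $\theta$ is a known function and $\varphi_{0i}$ is a $p\times1$ vector. When $p=0$ we take $\theta\equiv1$. The vectors $\varepsilon_t=(\varepsilon_{1t},\dots,\varepsilon_{rt})'$ have unknown covariance matrix $\Sigma_0$. This is the multivariate model of Hualde and Robinson [9, Section 3], with a diagonal short-memory operator and no restrictions across equations.

Let $\mathcal T=\mathcal I\times\Psi$, where $\mathcal I$ is a compact interval of any length and $\Psi\subset\mathbb R^p$ is compact. For $\tau_i=(\delta_i,\varphi_i')'\in\mathcal T$, let $e_i(\tau_i)$ be the vector of residuals $\Delta^{\delta_i}\theta^{-1}(L;\varphi_i)x_{it}$, $t=1,\dots,n$. For $\boldsymbol\tau=(\tau_1,\dots,\tau_r)$, let $\mathcal E(\boldsymbol\tau)$ be the $n\times r$ matrix with these columns. Concentrating $\Sigma_0$ out of the conditional Gaussian likelihood gives

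$$\widehat{\boldsymbol\tau}\in\arg\min_{\mathcal T^r}R_n(\boldsymbol\tau),\qquad R_n(\boldsymbol\tau)=\det\{n^{-1}\mathcal E(\boldsymbol\tau)'\mathcal E(\boldsymbol\tau)\}.\tag{1.2}$$

For $p=0$ this is exact maximum likelihood. We measure error by

$$\ell(\boldsymbol\tau)=\frac1r\sum_{i=1}^r\|\tau_i-\tau_{0i}\|^2.$$

For $r=1$, consistency over an arbitrarily long $\mathcal I$ was proved in [9]. That paper noted that its argument did not readily cover (1.2) with several memory parameters, and used a Newton step instead. Nielsen [12] later established consistency and asymptotic normality of the determinant estimate for fixed $r$, in a broader model and without Gaussianity. Work on fractional panels lets $r$ grow, but imposes cross-sectional independence [14] or a factor structure [5]. We know of no consistency result for (1.2) with growing $r$.

Two other findings suggest that difficulties arise before $r$ reaches $n$. In linear seemingly unrelated regressions, maximum likelihood requires enough observations to cover the number of equations plus the rank of all regressors pooled together [7]. For series that share one autocorrelation parameter, McCullagh [11] found that the information in the marginal likelihood declines once $r>n/2$.

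We show that, although there are $nr$ observations and only $(p+1)r$ dynamic parameters, the limit for (1.2) is $r\approx n/(p+2)$. The count resembles that of [7]: the relation $\mathcal E(\boldsymbol\tau)b=0$ imposes $n$ equations on $(p+2)r$ unknowns. Counting alone proves neither half of the result. Above the threshold, the nonlinear equations must be solved inside $\mathcal T^r$. Below it, $R_n$ must be controlled over a set where the residuals can be nonstationary, while $\Sigma_0$ cannot be estimated consistently in spectral norm. Our main tool is an exponential inequality, (2.5), for the determinant of a Gaussian sample under an arbitrary predictable perturbation.

Section 2 gives the assumptions and the consistency theorem, and Section 3 gives the counterexample. Section 4 discusses their scope. Lemmas are stated and proved in Section 5.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\sigma_j(\cdot)$ is the $j$th largest singular value. The letters $c$ and $K$ denote small and large positive constants, independent of $n$, $r$ and $\boldsymbol\tau$. Inequalities are asserted for large $n$. For a power series $f$, $T[f]$ is the $n\times n$ lower triangular Toeplitz matrix of its coefficients, so that $\|T[f]\|\le\sup_{|s|<1}|f(s)|$.

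## 2. Consistency below the threshold

We allow $r$, $\Sigma_0$ and the $\tau_{0i}$ to depend on $n$.

**A1.**

(i) On a neighborhood of $\{|s|\le1\}\times\Psi$, the function $\theta(s;\varphi)$ is nonzero, infinitely differentiable, and analytic in $s$ with real coefficients, and $\theta(0;\varphi)=1$.

(ii) The $\tau_{0i}$ lie in a fixed compact set $\mathcal T_0\subset\mathcal T$. For each $(\delta_*,\varphi_*')'\in\mathcal T_0$ and $\varphi\in\Psi\setminus\{\varphi_*\}$, the functions $\theta(\cdot;\varphi)$ and $\theta(\cdot;\varphi_*)$ differ.

(iii) For each such $\varphi_*$, the $p$ components of $\partial\theta(\cdot;\varphi_*)/\partial\varphi$ are linearly independent.

These conditions place no restriction on the case $p=0$. They hold for ARMA models when $\Psi$ lies in the stationary and invertible region, provided that on $\mathcal T_0$ the two polynomials have no common zero and their orders are not both overstated.

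**A2.** The $\varepsilon_t$ are independent $N(0,\Sigma_0)$ vectors, with $\Sigma_0$ positive definite.

**A3.** The condition number $\kappa_n$ of $\Sigma_0$ is $O(n^K)$ if $p=0$, and $O(\log^2n)$ if $p\ge1$.

No sparsity or factor structure is imposed. The stronger bound for $p\ge1$ serves only to control the effect of presample innovations.

**Theorem 2.1.** *Let (1.1) and A1–A3 hold, and let $\limsup r/n<1/(p+2)$. Then, for any choice of minimizer in (1.2), as $n\to\infty$,*

$$\ell(\widehat{\boldsymbol\tau})=O_p(n^{-1}\log^2n).$$

**Proof.** Rescale so that $\|\Sigma_0\|=1$. Fix $\eta>0$ with $(p+2)r\le(1-2\eta)n$, so that $r\le(\frac12-\eta)n$. Let $\mathcal F_t$ be generated by $\varepsilon_l$, $l\le t$, and define

$$(1-s)^{\delta-\delta_*}\frac{\theta(s;\varphi_*)}{\theta(s;\varphi)}=1+\sum_{j\ge1}\xi_j(\tau,\tau_*)s^j.\tag{2.1}$$

Put $z_t=\Sigma_0^{-1/2}\varepsilon_t$ and $Y(\boldsymbol\tau)=\mathcal E(\boldsymbol\tau)\Sigma_0^{-1/2}$. The $t$th row of $Y(\boldsymbol\tau)$ is $y_t'$, where

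$$y_t=z_t+m_t,\qquad m_t=\sum_{j=1}^{t-1}H_jz_{t-j}+v_t,\qquad H_j=\Sigma_0^{-1/2}\operatorname{diag}\{\xi_j(\tau_i,\tau_{0i})\}\Sigma_0^{1/2},\tag{2.2}$$

and $v_t$ is $\mathcal F_0$-measurable. Thus $m_t$ is $\mathcal F_{t-1}$-measurable. Write

$$A_t=\sum_{l=1}^ty_ly_l',\qquad B_t=\sum_{l=1}^tz_lz_l',\qquad Q_t=\log\det\Big(I+\frac1n\sum_{l=1}^tm_lm_l'\Big).$$

The estimate minimizes $S(\boldsymbol\tau)=\log\det A_n-\log\det B_n$.

Let $N=\lfloor n/2\rfloor$. For a small constant $\epsilon\in(0,1)$, let $\Pi$ project onto the eigenvectors of $A_N$ with eigenvalues below $\epsilon n$, and let $\rho$ be its rank. The event

$$\mathcal G=\{B_N\ge\epsilon nI,\ B_n\le9nI\}$$

does not involve $\boldsymbol\tau$, and by (5.1) its probability tends to one if $\epsilon$ is small. We shall choose $K_0$, and then $\epsilon$, so that for each fixed $\boldsymbol\tau$ and all $x\ge0$,

$$\Pr\{\log\det(A_n/n)\le3n,\ \log\det(I+A_N/n)>K_0n\}\le e^{-n^2},\tag{2.3}$$

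$$\Pr\{\log\det(I+A_N/n)\le K_0n,\ \rho>x/n\}\le e^{-x},\tag{2.4}$$

$$\Pr\{\mathcal G,\ \log\det(A_n+n\Pi)-\log\det B_n<cQ_n-K\rho-Kx/n\}\le2e^{-x},\tag{2.5}$$

$$\Pr\{Q_n<cr\ell(\boldsymbol\tau)-Kx/n\}\le e^{-x}.\tag{2.6}$$

We shall also show that

$$\max\{S(\boldsymbol\tau_0),0\}=O_p(rn^{-1}\log^2n).\tag{2.7}$$

We first deduce the theorem. By Lemma 2, with probability tending to one, $A_n\ge n^{-K}I$ throughout $\mathcal T^r$ and $Y(\boldsymbol\tau)$ has Lipschitz constant at most $n^K$. Take a deterministic net in $\mathcal T^r$ of mesh $n^{-K_1}$ in the norm $\max_i\|\tau_i\|$. For large $K_1$, moving to the nearest net point changes $S$ and $\ell$ by at most $1/n$. The net has at most $\exp(Kr\log n)$ points.

Take $x$ to be a large multiple of $r\log n$. With probability tending to one, $\mathcal G$ holds and none of the events in (2.3)–(2.6) occurs at any net point. Consider a net point with $S\le n$. There $\log\det(A_n/n)\le n+r\log9\le3n$, so $\rho\le x/n$. Also,

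$$\log\det(A_n+n\Pi)-\log\det A_n\le\rho\log(1+n\|A_n^{-1}\|)\le K\rho\log n.$$

Hence at every such point

$$S(\boldsymbol\tau)\ge cr\ell(\boldsymbol\tau)-Krn^{-1}\log^2n.$$

At the net point nearest to $\widehat{\boldsymbol\tau}$ we have $S\le S(\boldsymbol\tau_0)+1/n$. The theorem now follows from (2.7).

*Proof of (2.3).* Apply Lemma 3 to the last $n-N$ rows, with $C=A_N$ and $\lambda=\eta n/4$. Since $n-N-r-2\lambda\ge\eta n/2$,

$$E\{\det(A_n/n)^{-\lambda}\mid\mathcal F_N\}\le(2/\eta)^{r\lambda}\det(I+A_N/n)^{-\lambda}.$$

The probability in (2.3) is therefore at most $\exp[\lambda\{3n+r\log(2/\eta)-K_0n\}]$. This is at most $e^{-n^2}$ for large $K_0$.

*Proof of (2.4).* Let $j=\lfloor x/n\rfloor+1$. We may suppose $j\le r$. Put $C=nI+A_N/\epsilon$, and consider the integral over $r\times j$ matrices

$$\mathcal J=\int_{\sigma_j(X)\ge1}\exp\{-\operatorname{tr}(X'CX)\}\,dX.$$

For standard normal $z$, fixed $m$ and $G\ge0$,

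$$E e^{-(z+m)'G(z+m)}=\det(I+2G)^{-1/2}\exp\{-m'G(I+2G)^{-1}m\}.\tag{2.8}$$

Using this successively for $t=N,\dots,1$, with $G=XX'/\epsilon$, gives

$$E\mathcal J\le\epsilon^{Nj/2}(\pi/n)^{rj/2}.$$

On the event in (2.4), choose $X_0$ with $j$ orthonormal columns in the range of $\Pi$. Write $X=3X_0+X_1$. Then

$$\operatorname{tr}(X'CX)\le36nj+2\operatorname{tr}(X_1'CX_1),$$

and $\sigma_j(X)\ge1$ whenever $\|X_1\|\le2$. Under the density proportional to $\exp\{-2\operatorname{tr}(X_1'CX_1)\}$, we have $E\|X_1\|\le1$, by (5.1) and $C\ge nI$. So the set $\|X_1\|\le2$ carries at least half the mass. Since $\det C\le(n/\epsilon)^re^{K_0n}$,

$$\mathcal J\ge\tfrac12e^{-(36+K_0/2)nj}\{\pi\epsilon/(2n)\}^{rj/2}.$$

By Markov's inequality, the probability in (2.4) is at most $K^{nj}\epsilon^{(N-r)j/2}$, with $K$ independent of $\epsilon$. As $N-r\ge\eta n/2$, this is at most $e^{-nj}\le e^{-x}$ for small $\epsilon$. We now fix such an $\epsilon$.

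*Proof of (2.5).* Let $W_k$ be an $r\times r$ Wishart matrix with $k$ degrees of freedom and identity scale, independent of the data, with $W_0=0$. Define

$$V_t(A)=E\log\det(A+W_{n-t}).$$

Fix $t$ and condition on $\mathcal F_{t-1}$. If $t>N$, suppose that $B_N\ge\epsilon nI$. Put $\Pi_t=\Pi1(t>N)$, $\rho_t=\rho1(t>N)$, $A=A_{t-1}+n\Pi_t$, $B=B_{t-1}$, and

$$D_t=\{V_t(A+y_ty_t')-V_{t-1}(A)\}-\{V_t(B+z_tz_t')-V_{t-1}(B)\}.$$

The sum telescopes except at $t=N$, where $V_N(A_N)\le V_N(A_N+n\Pi)$. Therefore

$$\sum_{t=1}^nD_t\le\log\det(A_n+n\Pi)-\log\det B_n.\tag{2.9}$$

Write $W=W_{n-t}$, and let $E_W$ and $E_z$ denote expectation over $W$ and over a standard normal $z$. Set

$$G=(A+W)^{-1},\quad H=(B+W)^{-1},\quad\omega=1+n\max(\|G\|,\|H\|),\quad\mu=m_t'Gm_t.$$

Then $E_W\omega^5\le K$. For $t\le N$ this follows from (5.2), because $n-t-r\ge\eta n$. For $t>N$ it holds because $A,B\ge\epsilon nI$.

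By the rank-one determinant formula, $D_t=f(z_t)-E_zf(z)+d_t$, where

$$f(z)=E_W\log\frac{1+(z+m_t)'G(z+m_t)}{1+z'Hz},\qquad d_t=E_WE_z\log\frac{1+(z+m_t)'G(z+m_t)}{1+z'Gz}.$$

We first bound the drift $d_t$ from below. From $\log(1+y)=\int_0^\infty e^{-u}(1-e^{-uy})\,du/u$ and (2.8),

$$d_t=E_W\int_0^\infty e^{-u}\det(I+2uG)^{-1/2}\big[1-\exp\{-um_t'G(I+2uG)^{-1}m_t\}\big]\frac{du}{u}.$$

For $u\le1/\omega$, the product of the first two factors is at least $e^{-1}$, and $I+2uG\le3I$. Using $1-e^{-y}\ge y/(1+y)$, and then concavity of the logarithm,

$$d_t\ge e^{-1}E_W\log\{1+\mu/(3\omega)\}\ge cE_W\{\omega^{-1}\log(1+\mu)\}.\tag{2.10}$$

With $W$-probability at least $1/2$, both $W\le9nI$ and $\omega\le K$. On $\mathcal G$ we then have $A+W\le28(nI+\sum_{l<t}m_lm_l')$. Thus, on $\mathcal G$,

$$d_t\ge c\log\Big\{1+m_t'\Big(nI+\sum_{l<t}m_lm_l'\Big)^{-1}m_t\Big\}=c(Q_t-Q_{t-1}).\tag{2.11}$$

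This telescoping of determinants is familiar from stochastic regression [10].

We next bound the gradient of $f$. With $g(G,y)=Gy/(1+y'Gy)$,

$$\tfrac12\nabla f(z)=E_W\{g(G,z+m_t)-g(G,z)\}+E_W\{g(G,z)-g(H,z)\}=(a)+(b).$$

The map $w\mapsto w/(1+\|w\|^2)$ has Lipschitz constant 1 and norm at most $1/2$. Hence $\|\nabla f\|^2\le K/n$ everywhere. By the Cauchy inequality and (2.10),

$$\|(a)\|^2\le\big[E_W\{\omega\min(\mu,1)/n\}^{1/2}\big]^2\le n^{-1}E_W\omega^2\,E_W\{\omega^{-1}\min(\mu,1)\}\le Kd_t/n.$$

For $(b)$, use

$$g(G,z)-g(H,z)=\frac{(G-H)z}{1+z'Gz}-\frac{Hz\,z'(G-H)z}{(1+z'Gz)(1+z'Hz)}.$$

If $\|z\|^2\le9n$, this has norm at most $9\omega\|(G-H)z\|$. So $\|(b)\|^2\le z'\Xi z$, where $\Xi=81E_W\{\omega^2(G-H)^2\}$ satisfies $\|\Xi\|\le K/n^2$.

To bound $\operatorname{tr}\Xi$, form $\widetilde Y$ by stacking the rows $y_l'$, $l<t$, above $W^{1/2}$ and $n^{1/2}\Pi_t$. Form $\widetilde Z$ likewise from the $z_l'$, $W^{1/2}$ and a zero block. With $\widetilde M=\widetilde Y-\widetilde Z$,

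$$H-G=(G\widetilde Y')\widetilde MH+G\widetilde M'(\widetilde ZH).$$

Here $\|G\widetilde Y'\|=\|G\|^{1/2}$ and $\|\widetilde ZH\|=\|H\|^{1/2}$. It follows that

$$\sigma_{2j-1}(G-H)\le\min\{\omega/n,\ 2(\omega/n)^{3/2}\sigma_j(\widetilde M)\}.$$

Consequently,

$$\|G-H\|_F^2\le\frac{8\omega^3}{n^2}\sum_j\min\Big\{1,\frac{\sigma_j^2(\widetilde M)}n\Big\}\le\frac{K\omega^3}{n^2}\log\det\Big(I+\frac{\widetilde M'\widetilde M}n\Big)\le\frac{K\omega^3}{n^2}(Q_{t-1}+\rho_t),$$

and so $\operatorname{tr}\Xi\le Kn^{-2}(Q_{t-1}+\rho_t)$.

The Maurey–Pisier inequality [13, Theorem 2.2] gives, for smooth Lipschitz $f$ and real $\lambda$,

$$E_z\exp\{\lambda(f-E_zf)\}\le E_z\exp(\pi^2\lambda^2\|\nabla f\|^2/8).$$

Take $\lambda=-\beta n$, with $\beta>0$ small. The set $\|z\|^2>9n$ has probability at most $e^{-2n}$, so it contributes at most $e^{K\beta^2n-2n}\le e^{-n}$ to the right side. On its complement, use the bounds for $(a)$ and $(b)$, together with $E_ze^{z'Cz}\le e^{2\operatorname{tr}C}$ for $0\le C\le I/4$. We obtain

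$$E(e^{-\beta nD_t}\mid\mathcal F_{t-1})\le(1+e^{-n})\exp\{-\beta nd_t/2+K\beta^2(Q_{t-1}+\rho_t)\},$$

with $K$ independent of $\beta$.

Divide $e^{-\beta nD_t}$ by the right side and multiply over $t$, stopping at $N$ if $B_N\ge\epsilon nI$ fails. This gives a nonnegative supermartingale. Since $(1+e^{-n})^n\le2$, Markov's inequality shows that on $\mathcal G$, outside an event of probability at most $2e^{-x}$,

$$\sum_tD_t\ge\frac12\sum_td_t-K\beta(Q_n+\rho)-\frac{x}{\beta n}.$$

By (2.11), $\sum_td_t\ge cQ_n$. Fixing $\beta$ small enough and using (2.9) proves (2.5).

*Proof of (2.6).* Suppose $\ell(\boldsymbol\tau)>0$, and take $J$ from Lemma 1. For some $j\le J$,

$$\sum_i\xi_j^2(\tau_i,\tau_{0i})\ge cr\ell(\boldsymbol\tau).\tag{2.12}$$

Retain only the vectors $m_{lJ+1}$, $1\le l\le N_1=\lfloor(n-1)/J\rfloor$. Given $\mathcal F_{(l-1)J}$, each is Gaussian with covariance $\Gamma=\sum_{a\le J}H_aH_a'$. Let $k=\min(\operatorname{rank}\Gamma,\lfloor N_1/2\rfloor)$, and let $\gamma_1,\dots,\gamma_k$ be the largest eigenvalues of $\Gamma$.

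Discarding the other $m_t$, and projecting onto the corresponding $k$ eigenvectors, can only reduce $Q_n$. After standardizing, apply Lemma 3 with $C=\operatorname{diag}(n/\gamma_l)$ and $\lambda=N_1/8$. This gives

$$Ee^{-\lambda Q_n}\le\prod_{l\le k}\{1+\gamma_lN_1/(4n)\}^{-\lambda}.$$

Now $\gamma_l\ge\sigma_l^2(H_j)$. By (2.2), the eigenvalues of $H_j$ are the bounded numbers $\xi_j(\tau_i,\tau_{0i})$. Denote them by $\zeta_l$, in decreasing order of modulus. Weyl's majorant theorem [3, Theorem II.3.6] gives

$$\sum_{l\le k}\log\{1+c\sigma_l^2(H_j)\}\ge\sum_{l\le k}\log(1+c\zeta_l^2).$$

Either the last sum includes every nonzero eigenvalue, or $k\ge cr$. In both cases it is at least $cr\ell(\boldsymbol\tau)$, by (2.12). Markov's inequality gives (2.6).

*Proof of (2.7).* If $p=0$, then $S(\boldsymbol\tau_0)=0$. Otherwise $Y(\boldsymbol\tau_0)=Z+M$, where $Z$ has rows $z_t'$ and $M$ is $\mathcal F_0$-measurable. The coefficients of $1/\theta$ decay geometrically, uniformly on $\Psi$, so $E\|M\|_F^2\le K\kappa_nr$. By concavity,

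$$S(\boldsymbol\tau_0)\le2\operatorname{tr}(B_n^{-1}Z'M)+\operatorname{tr}(B_n^{-1}M'M).$$

The second term is $O_p(\kappa_nr/n)$. Given $B_n$ and $M$, the matrix $ZB_n^{-1/2}$ is a uniformly distributed orthonormal frame. The first term therefore has conditional mean zero and conditional variance $4n^{-1}\operatorname{tr}(B_n^{-1}M'M)$. Now A3 gives (2.7). ∎

## 3. Breakdown above the threshold

Suppose now that $r/n\to\alpha\in(1/(p+2),1)$. Fix $\alpha_1\in(1/(p+2),\alpha)$, put $r_1=\lfloor\alpha_1n\rfloor$ and $r_2=r-r_1$, and for a constant $\kappa>1$ let

$$\Sigma_0=\begin{pmatrix}I_{r_1}-(1-\kappa^{-1})r_1^{-1}\mathbf 1\mathbf 1'&0\\0&I_{r_2}\end{pmatrix},\tag{3.1}$$

where $\mathbf 1$ is a vector of ones. One eigenvalue is $1/\kappa$ and the rest equal 1. Thus A3 holds, and all pairwise correlations are $O(1/n)$.

**Theorem 3.1.** *Let (1.1), A1 and A2 hold, with every $\tau_{0i}$ equal to a fixed interior point $\tau_*$ of $\mathcal T$. Let $r/n\to\alpha\in(1/(p+2),1)$, and let $\Sigma_0$ be given by (3.1). For every sufficiently large fixed $\kappa$ there is $c_\kappa>0$ such that, as $n\to\infty$,*

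$$\Pr\Big\{\min_{\mathcal T^r}R_n(\boldsymbol\tau)=0\Big\}\to1,\tag{3.2}$$

$$\Pr\{R_n(\boldsymbol\tau)>0\text{ for all }\boldsymbol\tau\in\mathcal T^r\text{ with }\ell(\boldsymbol\tau)\le c_\kappa\}\to1.\tag{3.3}$$

*Hence, with probability tending to one, every minimizer satisfies $\ell(\widehat{\boldsymbol\tau})>c_\kappa$.*

**Proof.** Here $c$ and $K$ do not depend on $\kappa$. Let $U$ have columns $u_i=(u_{i1},\dots,u_{in})'$. Then

$$e_i(\tau)=T[g_\tau]u_i,\qquad g_\tau(s)=(1-s)^{\delta-\delta_*}/\theta(s;\varphi).$$

The matrix $U$ is distributed as $\Omega^{1/2}Z\Sigma_0^{1/2}$, where $Z$ is standard Gaussian and $\Omega$ is a Toeplitz covariance matrix of bounded norm. By (5.1), we may work on the event $\|U\|\le Kn^{1/2}$.

*Proof of (3.2).* Fix $h>0$ such that $\tau_\dagger=(\delta_*+h,\varphi_*')'$ is interior to $\mathcal T$. Near $\tau_\dagger$, each derivative of $g_\tau$ in $\tau$ is bounded on the unit disc, because a positive power of $1-s$ absorbs all powers of $\log(1-s)$. We vary the parameters of the first $r_1$ series near $\tau_\dagger$ and hold the others at $\tau_*$. Define

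$$\Phi(w)=\sum_{i\le r_1}(1+b_i)e_i(\tau_i)+\sum_{i>r_1}b_ie_i(\tau_*),$$

where $w$ collects $b_1,\dots,b_r$ and $\tau_i-\tau_\dagger$, $i\le r_1$. Let $\dot\Phi$ be its Jacobian matrix. We show that, with probability tending to one, for all unit $v\in\mathbb R^n$ and all $\|w\|_\infty\le c$,

$$\|\Phi(0)\|\le Kn\kappa^{-1/2},\qquad\|\{\dot\Phi(w)-\dot\Phi(0)\}'v\|_1\le Kn\|w\|_\infty,\tag{3.4}$$

$$\|\dot\Phi(0)'v\|_1\ge cn.\tag{3.5}$$

These bounds allow us to use the iteration of Graves [6]. By (3.5) and duality, each $y\in\mathbb R^n$ equals $\dot\Phi(0)w$ for some $w$ with $\|w\|_\infty\le\|y\|/(cn)$. Starting from $w_0=0$, choose increments of this size so that

$$\dot\Phi(0)(w_{k+1}-w_k)=-\Phi(w_k).$$

By (3.4), $\|\Phi(w_{k+1})\|\le\|\Phi(w_k)\|/2$ while the iterates stay in a small fixed cube about zero. Their total displacement is at most $K\kappa^{-1/2}$, so for large $\kappa$ they do stay there. They converge to a zero of $\Phi$ at which $1+b_i>0$ for $i\le r_1$ and all parameters are admissible. The residual columns are then linearly dependent, which is (3.2).

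*Proof of (3.4).* The vector $\sum_{i\le r_1}u_i$ is $N(0,r_1\kappa^{-1}\Omega)$, which gives the first bound. For the second, the entries belonging to series $i\le r_1$ are at most $K\|w\|_\infty$ times the $C^2$ norm of $v'e_i(\cdot)$ near $\tau_\dagger$. The other entries vanish. By Lemma 4 and the Cauchy inequality, these norms sum to at most $Kr^{1/2}\|U\|\le Kn$. The same argument shows that $v\mapsto\|\dot\Phi(0)'v\|_1$ has Lipschitz constant at most $Kn$.

*Proof of (3.5).* Let $f_0,\dots,f_{p+1}$ be the functions

$$(1-s)^h,\qquad(1-s)^h\log(1-s),\qquad-(1-s)^h\,\partial\log\theta(s;\varphi_*)/\partial\varphi_a,\quad a=1,\dots,p.$$

They are linearly independent: only the first is nonzero at $s=0$, only the second is unbounded after division by $(1-s)^h$, and A1(iii) applies to the rest.

Write $\varepsilon_{i\cdot}=(\varepsilon_{i1},\dots,\varepsilon_{in})'$. Apart from $\mathcal F_0$-measurable shifts, the entries of $\dot\Phi(0)'v$ are $v'T[f_a]\varepsilon_{i\cdot}$ for $i\le r_1$, and $v'\varepsilon_{i\cdot}$ for $i>r_1$. An $\ell_1$ ball of radius $y$ in $\mathbb R^k$ has volume at most $(2ey/k)^k$. The last $r_2$ entries alone therefore give, for every unit $v$ and $\varsigma>0$,

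$$\Pr\{\|\dot\Phi(0)'v\|_1\le K\varsigma n\}\le(K\varsigma)^{r_2}.\tag{3.6}$$

Fix $\varsigma_1\in(0,1)$ that makes the right side at most $e^{-2n}$.

We split the sphere in the manner of [15]. Let $\mathcal V_\nu$ consist of the unit vectors $v$ such that

$$\Big\|T\Big[\sum_a\zeta_af_a\Big]'v\Big\|\le\nu$$

for some unit $\zeta\in\mathbb R^{p+2}$. By Lemma 5, for a small fixed $\nu$ this set has a $\varsigma_1$-net with at most $e^n$ points. By (3.6) and the Lipschitz bound, $\|\dot\Phi(0)'v\|_1\ge\varsigma_1n$ throughout $\mathcal V_\nu$, with probability tending to one.

For a unit $v\notin\mathcal V_\nu$, the Gram matrix of the vectors $T[f_a]'v$ is at least $\nu^2I$. The $k=(p+2)r_1$ entries belonging to the first $r_1$ series then have joint density at most $\nu^{-k}\kappa^{(p+2)/2}$. This part of the sphere has a $\varsigma$-net with at most $(3/\varsigma)^n$ points. The probability that $\|\dot\Phi(0)'v\|_1\le K\varsigma n$ at some net point is at most

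$$(3/\varsigma)^n\,\kappa^{(p+2)/2}(K\varsigma/\nu)^k.$$

Since $k/n\to(p+2)\alpha_1>1$, this tends to zero for a small $\varsigma$ that does not depend on $\kappa$. The Lipschitz bound now gives (3.5), and completes the proof of (3.2).

*Proof of (3.3).* Let $m$ be an integer exceeding the length of $\mathcal I$, and put $\bar{\mathcal E}(\boldsymbol\tau)=T[(1-s)^m]\mathcal E(\boldsymbol\tau)$. This matrix has the same null space as $\mathcal E(\boldsymbol\tau)$. The filters $(1-s)^mg_\tau$ have bounded derivatives near $\mathcal T$, so Lemma 4 gives

$$\|\bar{\mathcal E}(\boldsymbol\tau)\|\le Kn^{1/2},\qquad\|\bar{\mathcal E}(\boldsymbol\tau)-\bar{\mathcal E}(\tilde{\boldsymbol\tau})\|\le Kn^{1/2}\max_i\|\tau_i-\tilde\tau_i\|.$$

Fix $\boldsymbol\tau$ and a unit $b\in\mathbb R^r$. Given $\mathcal F_{t-1}$, the $t$th entry of $\bar{\mathcal E}(\boldsymbol\tau)b$ is Gaussian with variance at least $1/\kappa$. The vector thus has density at most $\kappa^{n/2}$, and

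$$\Pr\{\|\bar{\mathcal E}(\boldsymbol\tau)b\|\le K\varsigma n^{1/2}\}\le(K\kappa^{1/2}\varsigma)^n.$$

The set $\ell(\boldsymbol\tau)\le\varsigma^2$ lies in a ball of radius $\varsigma r^{1/2}$ in $\mathbb R^{(p+1)r}$. By comparison of volumes, it meets at most $K^r$ cubes of a grid of side $\varsigma$. Choose a point of the set in each such cube, and a $\varsigma$-net for $b$. The probability that $R_n$ vanishes somewhere on the set is at most

$$K^r(3/\varsigma)^r(K\kappa^{1/2}\varsigma)^n+o(1).$$

Because $\alpha<1$, this tends to zero for small $\varsigma$. Take $c_\kappa=\varsigma^2$. ∎

## 4. Further comments and extensions

(1) The failure in Theorem 3.1 is caused by fitting the series jointly. Each series, taken alone, satisfies the conditions of Theorem 2.1 of [9]. The $r$ univariate estimates are bounded and identically distributed, so their average squared error tends to zero in mean.

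(2) Under A1–A3, the total squared error over all series tends to zero if $r=o(n/\log^2n)$. Throughout the range of Theorem 2.1, only $O_p(\log^2n)$ series can have an error exceeding a given positive amount. For $r$ proportional to $n$, we have not proved that the largest error tends to zero, nor obtained a limit distribution. We do not know whether the logarithms are needed.

(3) The threshold is sharp over the class of covariance matrices with bounded condition number. A particular sequence, such as $\Sigma_0=I$, may tolerate more series. The boundary case $r/n\to1/(p+2)$ is not covered.

(4) Unlike [9] and [12], we assume Gaussianity. On the other hand, (2.3)–(2.5) use only Gaussianity, the bound $r\le(\frac12-\eta)n$ and predictability of $m_t$. They apply to stationary and nonstationary residuals alike, so $\mathcal I$ need not be partitioned around $\delta_{0i}-\frac12$.

## 5. Technical lemmas

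We use two standard facts about a $k\times r$ matrix $Z$ of independent standard normal variables. By [4, Theorem II.13], for $y\ge0$,

$$\begin{gathered}E\|Z\|\le\sqrt k+\sqrt r,\qquad\Pr(\|Z\|>\sqrt k+\sqrt r+y)\le e^{-y^2/2},\\ \Pr\{\sigma_r(Z)<\sqrt k-\sqrt r-y\}\le e^{-y^2/2}\quad(k\ge r).\end{gathered}\tag{5.1}$$

By [8, Proposition 10.4], for $k\ge r+4$ and $y\ge1$,

$$\Pr\Big\{\frac1{\sigma_r(Z)}\ge\frac{e\sqrt k}{k-r+1}\,y\Big\}\le y^{-(k-r+1)}.\tag{5.2}$$

**Lemma 1.** *Under A1, there is a finite $J$ such that $\sum_{j=1}^J\xi_j^2(\tau,\tau_*)\ge c\|\tau-\tau_*\|^2$ for all $\tau\in\mathcal T$ and $\tau_*\in\mathcal T_0$.*

**Proof.** Otherwise there are pairs $\tau^{(k)}\ne\tau_*^{(k)}$ such that $\xi_j(\tau^{(k)},\tau_*^{(k)})/\|\tau^{(k)}-\tau_*^{(k)}\|\to0$ for every $j$. Pass to a subsequence along which the two points converge, and their normalized difference converges to a unit vector $\zeta$.

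If the two limits differ, the function (2.1) is identically 1 at the limit. Its behavior at $s=1$ forces $\delta=\delta_*$, and A1(ii) is contradicted. If the limits coincide, then

$$\zeta_0\log(1-s)-\sum_{a=1}^p\zeta_a\,\partial\log\theta(s;\varphi_*)/\partial\varphi_a\equiv0.$$

Letting $s\to1$ gives $\zeta_0=0$, and A1(iii) is contradicted. ∎

**Lemma 2.** *Under the conditions of Theorem 2.1, with probability tending to one, for all $\boldsymbol\tau,\tilde{\boldsymbol\tau}\in\mathcal T^r$,*

$$\|Y(\boldsymbol\tau)-Y(\tilde{\boldsymbol\tau})\|\le n^K\max_i\|\tau_i-\tilde\tau_i\|,\qquad\sigma_r\{Y(\boldsymbol\tau)\}\ge n^{-K}.$$

**Proof.** Apply Cauchy's estimate on $|s|=1-1/n$. The first $n$ coefficients of $(1-s)^{\delta-\delta_{0i}}/\theta(s;\varphi)$, and their first derivatives in $\tau$, are at most $n^K$ in modulus on a neighborhood of $\mathcal T$. Also $\|\Sigma_0^{-1/2}\|\le n^K$, and $\sum_{i\le r}\sum_{t=1}^nu_{it}^2\le n^3$ with probability tending to one. On that event, the norm and Lipschitz constant of $Y$ are at most $n^{K_2}$ for some $K_2$.

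Suppose $\|Y(\boldsymbol\tau)b\|\le\varsigma<1$ for some $\boldsymbol\tau$ and unit $b$. Then $\|Yb\|\le3\varsigma$ at a point of a fixed net for $(\boldsymbol\tau,b)$ with at most $(Kn^{K_2}/\varsigma)^{(p+2)r}$ points. At each net point, $b'y_t$ is conditionally Gaussian with variance 1, so this has probability at most $(6\varsigma)^n$. The total probability is at most $K^nn^{K_2n}\varsigma^{2\eta n}$. It tends to zero when $\varsigma=n^{-K}$ with $K$ large. ∎

**Lemma 3.** *Let $w_1,\dots,w_N\in\mathbb R^k$ be adapted to a filtration $\mathcal H_t$, with $w_t$ conditionally Gaussian with covariance $I$ given $\mathcal H_{t-1}$. Let $C\ge0$ be $\mathcal H_0$-measurable, and let $0<2\lambda<N-k$. Then*

$$E\Big\{\det\Big(C+\sum_{t=1}^Nw_tw_t'\Big)^{-\lambda}\Bigm|\mathcal H_0\Big\}\le\det\{C+(N-k-2\lambda)I\}^{-\lambda}.$$

**Proof.** By monotone convergence we may assume $C>0$. Replace $w_N,\dots,w_1$, in that order, by independent standard normal vectors. At step $t$, condition on $\mathcal H_{t-1}$ and the vectors already substituted. The integrand is then proportional to $(1+w_t'Gw_t)^{-\lambda}$ for a fixed $G>0$. Anderson's inequality [1] states that shifting a centered Gaussian vector cannot increase the probability of a symmetric convex set. So no replacement decreases the expectation.

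We may therefore take the $w_t'$ to be the rows of a standard Gaussian matrix with columns $Z_j$, and take $C=\operatorname{diag}(a_j)$. The determinant is the Gram determinant of the columns obtained by stacking $C^{1/2}$ above this matrix. The squared distance of the $j$th column from the span of its predecessors is at least $a_j+X_j$, where $X_j$ is the corresponding squared distance for $Z_j$. The $X_j$ are independent $\chi^2_{N-j+1}$ variables.

The digamma function exceeds $\log(y-\frac12)$ for $y>\frac12$, so

$$\{E(\chi_\nu^2)^{-\lambda}\}^{-1/\lambda}=2\{\Gamma(\nu/2)/\Gamma(\nu/2-\lambda)\}^{1/\lambda}\ge\nu-2\lambda-1.$$

The reverse Minkowski inequality now gives $\{E(a_j+X_j)^{-\lambda}\}^{-1/\lambda}\ge a_j+N-k-2\lambda$. Multiplying over $j$ proves the lemma. ∎

**Lemma 4.** *Let $C_n(\tau)$ be smooth $n\times n$ matrix functions on a neighborhood of a compact set $\mathcal K\subset\mathbb R^{p+1}$. Suppose each derivative, including that of order zero, is bounded in norm there, uniformly in $n$. For a unit vector $v$ and a matrix $U=(u_1,\dots,u_r)$, the functions $v'C_n(\tau)u_i$ agree near $\mathcal K$ with functions $\psi_i$ on $\mathbb R^{p+1}$ that satisfy $\sum_i\|\psi_i\|_{C^2}^2\le K\|U\|^2$.*

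**Proof.** Take $\psi_i=\chi\,v'C_nu_i$, where $\chi$ is a fixed smooth cutoff equal to 1 near $\mathcal K$. By Sobolev's inequality,

$$\sum_i\|\psi_i\|_{C^2}^2\le K\sum_{|a|\le p+3}\int\|U'\{\partial^a(\chi C_n)(\tau)\}'v\|^2\,d\tau\le K\|U\|^2.\qquad∎$$

**Lemma 5.** *For each $\varsigma\in(0,1)$ there is $\nu>0$ such that, for large $n$, the set $\mathcal V_\nu$ of Section 3 has a $\varsigma$-net with at most $e^n$ points.*

**Proof.** For unit $\zeta$, the function $f_\zeta=\sum_a\zeta_af_a$ is continuous on the closed disc and analytic across the circle except possibly at 1. It is not identically zero, so its zeros on the circle form a null set. Choose $\epsilon_1>0$ with $2\epsilon_1\log(12/\varsigma)<1$. By compactness in $\zeta$, there is $\nu_1>0$ such that $|f_\zeta|\le2\nu_1$ on at most a fraction $\epsilon_1$ of the circle, for every unit $\zeta$.

The Avram–Parter theorem [2] states that, for bounded $f$, the empirical distribution of the singular values of $T[f]$ converges weakly to the distribution of $|f|$ on the circle. So, for each fixed $\zeta$ and large $n$, at most $2\epsilon_1n$ singular values of $T[f_\zeta]$ are below $\nu_1$.

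Put $\nu=\varsigma\nu_1/8$. There is a finite set of unit vectors $\zeta$, independent of $n$, such that each $v\in\mathcal V_\nu$ satisfies $\|T[f_\zeta]'v\|\le2\nu$ for one of them. Such a $v$ lies within $2\nu/\nu_1=\varsigma/4$ of a subspace, determined by $\zeta$, of dimension at most $2\epsilon_1n$. Hence $\mathcal V_\nu$ is covered by at most $K(12/\varsigma)^{2\epsilon_1n}\le e^n$ balls of radius $\varsigma/2$. Choosing a point of $\mathcal V_\nu$ in each ball that meets it gives the net. ∎
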